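# On the Approximability of ReLU Recurrent Neural Networks by Finite State Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a deterministic finite automaton (DFA) with $N$ states can approximate a ReLU recurrent network with $d$ neurons, when the error is measured under a reference probabilistic automaton. The worst-case error decays as a power of $N$ with exponent
$$\frac1s-1+\frac{c+o(1)}{d\ln d}\qquad(d\to\infty),$$
where $s$ and $c$ are explicit constants of the reference model. The term $1/s-1$ is the exponent of a lookup table. The last term is the gain obtained because the target is a network, and it needs no bound on the weights. We deduce that $O(1/\varepsilon)$ states suffice for error $\varepsilon$ on all ReLU networks if and only if $s\le 1/2$. We also obtain a width hierarchy for real-time networks, and we quantify the influence of the spectral norm.

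## Introduction

An automaton extracted from a recurrent neural network (RNN) is useful only if it is small. Marzouk [1] proposed to judge the extraction against a *reference language model* $\mathbb P$. He introduced the least number $\zeta_{\mathbb P,R}(\varepsilon)$ of DFA states needed to approximate a target $R$ with error below $\varepsilon$. His main learning bound assumes that $\zeta=O(1/\varepsilon)$ (Assumption 4.1). He also analyzes a learner that memorizes the most probable strings, and conjectures that networks of low spectral norm are easy to approximate (Conjecture 3.1).

Neither of these learning bounds uses the fact that $R$ is a network. This suggests the following problem.

**Problem.** *How fast does $\zeta$ grow when $R$ is an RNN? Is a network easier to approximate than an arbitrary language, and by how much?*

For ReLU cells and probabilistic finite automata $\mathbb P$, we prove that a network is always polynomially easier than the worst language. The guaranteed gain in the error exponent is $(c+o(1))/(d\ln d)$, and the constant $c$ is optimal (Theorem 4.1).

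The closest earlier work falls into three families.

- **Approximation by automata.** Automaticity [2, 3] counts the states needed to be correct up to a given length, and [4] studies correctness on most inputs. Marzen and Crutchfield [5] give power-law upper bounds on the number of features needed to predict a hidden Markov process. They take the better of two methods, memorizing histories or clustering states. In our setting the two methods combine, their exponents add, and the sum is asymptotically optimal.
- **Capacity of real-time analog machines.** Moore [6] and Koiran and Sontag [7] limit this capacity through the VC dimension; see also [8]. Used directly, such counting shows that suffixes of length at most $k$ distinguish $\exp O(d^2k)$ classes of hidden states. We replace $O(d^2)$ by $(1+o(1))\,d\ln d$ and show that this is attained.
- **Contractive networks.** Hammer and Tiňo [9] approximate their real-valued outputs by definite memory machines. We show that after thresholding without a margin, contractive ReLU networks are asymptotically as hard to approximate as general ones.

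To our knowledge, none of these works gives matching bounds on $\zeta$ for networks.

The paper has four parts. Section 1 contains the definitions and three facts on the reference model. Section 2 extracts a small DFA from any ReLU network. Section 3 constructs networks that resist extraction. Section 4 combines the two bounds and draws their consequences.

## 1. General Definitions and Notations

The alphabet $\Sigma$ has $m\ge2$ symbols. A language is a map $R:\Sigma^*\to\{0,1\}$.

### 1.1 Recurrent neural networks

**Definition 1.1.** A *ReLU RNN with $d$ neurons* has an initial state $h(0)\in\mathbb R^d$. On the symbol $\sigma$ it performs one update
$$h(t+1)=\mathrm{ReLU}(W_\sigma h(t)+b_\sigma).$$
It accepts $w$ if $o\cdot h(|w|)>\theta$. It is *first-order* if all the $W_\sigma$ equal one matrix $W$. It is *robust* if its reachable states form a bounded set on which $|o\cdot h-\theta|$ is bounded away from $0$.

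Parameters are arbitrary reals and arithmetic is exact. The definition covers the first-order and second-order ReLU cells of [1]. We identify a network with its language.

### 1.2 The reference language model

We fix a probabilistic finite automaton (PFA) with state set $Q$, initial distribution $\alpha$, nonnegative transition matrices $A_\sigma$ and stopping vector $\beta\geq 0$. With $A=\sum_\sigma A_\sigma$, it satisfies $A\mathbf 1+\beta=\mathbf 1$. As usual, every state is reachable and can reach a stop, so $A$ has spectral radius below $1$. We write
$$A_w=A_{w_1}\cdots A_{w_{|w|}},\qquad \mathbb P(w)=\alpha A_w\beta,\qquad \mathbb P_q(w)=(A_w\beta)[q].$$
The norm $\|A_w\|$ is the sum of the entries; it is submultiplicative. Define
$$s=\inf\Big\{\tau>0:\sum_w\mathbb P(w)^\tau<\infty\Big\},\qquad s_q=\inf\Big\{\tau>0:\sum_wA_w[q,q]^\tau<\infty\Big\}.$$
Thus $1/s$ is the Zipf exponent of $\mathbb P$, computed for Markov chains in [10].

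**Lemma 1.1.** We have $s=\max_qs_q<1$, and $\sum_w\|A_w\|^\tau<\infty$ for $s<\tau\le1$.

*Proof.* If $u_0$ leads to $q$ and $u_1$ leads from $q$ to a stop, then $\mathbb P(u_0wu_1)=\Omega(A_w[q,q])$. Hence $s\ge s_q$.

Conversely, cut a path at the last visit to its first state, follow one transition, and repeat. This splits the path into loops at distinct states $q_1,\dots,q_j$, joined by single transitions. For $\tau\le 1$ the map $x\mapsto x^\tau$ is subadditive, so
$$\sum_w\|A_w\|^\tau\le\sum_{q_1,\dots,q_j\text{ distinct}}m^{j-1}\prod_{i=1}^j\sum_wA_w[q_i,q_i]^\tau .$$
This is finite when $\tau>\max_q s_q$, and $\mathbb P(w)\le\|A_w\|$.

Finally, Hölder's inequality gives $\sum_{|w|=n}\|A_w\|^\tau\le m^{n(1-\tau)}\|A^n\|^\tau$. This is summable in $n$ for some $\tau<1$, so $s<1$. ∎

We assume $s>0$ from now on. If $s=0$, the table of Section 2.1 already approximates every language faster than any power of $N$.

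Call $q$ *critical* if $s_q=s$. Let $Q^*$ consist of the critical states and the states reachable from them. Define $c\in(0,\infty)$ by
$$e^{-c}=\text{the spectral radius of }A\text{ restricted to }Q^*.$$
For a strongly connected PFA, $c$ is the exponential decay rate of $\mathbb P(|w|\ge n)$. Put $c_0=\infty$ if $Q^*=Q$. Otherwise put $c_0=1-s_0/s>0$, where $s_0=\max_{q\notin Q^*}s_q$.

**Lemma 1.2.** Let $q$ be critical, $0<\tau<s$ and $K\ge1$. There are $p\in(0,1)$ and a set $S$ of strings of equal length such that $A_u[q,q]\ge p$ for all $u\in S$, and $|S|\ge Kp^{-\tau}$.

*Proof.* Let $S_{n,i}=\{u\in\Sigma^n:2^{-i}<A_u[q,q]\le2^{1-i}\}$ for $i\ge1$. Since $\|A^n\|$ decays exponentially, $S_{n,i}$ is empty unless $n=O(i)$. If we always had $|S_{n,i}|<K2^{i\tau}$, then $\sum_uA_u[q,q]^{\tau'}$ would converge for $\tau<\tau'<s$. This contradicts $s_q=s$. ∎

**Lemma 1.3.** There are a critical state $q$ and an infinite arithmetic progression $\mathcal J$ such that $\mathbb P_q(\Sigma^j)\ge a\,e^{-cj}$ for some $a>0$ and all $j\in\mathcal J$.

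*Proof.* Some strongly connected component in $Q^*$ has spectral radius $e^{-c}$. Let $q'$ be one of its states and $\varpi$ its period. By the Perron–Frobenius theorem, $e^{c\varpi i}A^{\varpi i}[q',q']$ has a positive limit as $i\to\infty$. Prepend a fixed path from a critical state $q$ to $q'$, and append a fixed path from $q'$ to a stop. ∎

### 1.3 Approximation rates and Nerode growth

Let $E_R(N)$ be the least value of $\mathbb P(R(w)\ne\mathcal A(w))$ over DFAs $\mathcal A$ with at most $N$ states. It tends to $0$, so the function of [1] is $\zeta(\varepsilon)=\min\{N:E_R(N)<\varepsilon\}$.

**Definition 1.2.** The lower and upper *rates* $\rho^-(R)$ and $\rho^+(R)$ are the $\liminf$ and $\limsup$ of $-\ln E_R(N)/\ln N$. The *gains* are
$$g^\pm(R)=\rho^\pm(R)-(1/s-1).$$

For $a>0$ and all small $\varepsilon$, we have $\zeta(\varepsilon)=O(\varepsilon^{-1/a})$ if $\rho^->a$, and $\zeta(\varepsilon)\ge\varepsilon^{-1/a}$ if $\rho^+<a$.

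**Definition 1.3.** The *$k$-profile* of a prefix $u$ is the map $z\mapsto R(uz)$ on $\Sigma^{\le k}$. Let $\nu_R(k)$ be the number of distinct $k$-profiles. The *Nerode growth* of $R$ is
$$H(R)=\limsup_{k\to\infty} \frac{\ln\nu_R(k)}{k}.$$

## 2. Extracting a Small DFA from a ReLU Network

We first bound the gain of any language in terms of its Nerode growth. We then bound the Nerode growth of a network.

### 2.1 Combining a table with clusters

Our automaton memorizes the input while it remains probable. After that it keeps only a profile. This is a weighted form of the usual upper bound on automaticity [2].

**Proposition 2.1.** Every language satisfies $g^-(R)\ge\min\{c/H(R),\,c_0\}$, where $c/\infty=0$ and $c/0=\infty$.

*Proof.* Fix $\tau\in(s,1)$ and let $\pi(u)=\alpha A_u\mathbf 1=\mathbb P(u\Sigma^*)$. By Lemma 1.1, $\sum_u\pi(u)^\tau<\infty$. So the prefix-closed set $T=\{u:\pi(u)\ge\delta\}$ has $O(\delta^{-\tau})$ elements. Choose $\delta=\Theta(N^{-1/\tau})$ with $|T|\le N/2$.

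Let $\partial T$ be the set of strings $u\sigma\notin T$ with $u\in T$. Then
$$\sum_{u\in \partial T}\pi(u)\le\delta^{1-\tau}\sum_u\pi(u)^\tau=O(\delta^{1-\tau}).\tag{1}$$
The prefix tree $T$ together with a sink errs only on $\partial T\,\Sigma^*$. Letting $\tau\downarrow s$ gives $g^-\ge0$.

Now suppose $H(R)<H'<\infty$. Choose $k=(\ln N)/H'-O(1)$ such that $1+\sum_{j\le k}\nu_R(j)\le N/2$. The states of the DFA are the strings of $T$, the $j$-profiles for $j\le k$, and a sink. On the symbol $\sigma$:

- a string $u\in T$ goes to $u\sigma$ if $u\sigma\in T$, and otherwise to the $k$-profile of $u\sigma$;
- a $j$-profile $\phi$ goes to the $(j-1)$-profile $z\mapsto\phi(\sigma z)$, or to the sink if $j=0$.

A string $u\in T$ outputs $R(u)$, and a profile outputs its value on the empty string. Errors occur only on strings $uz$ with $u\in\partial T$ and $|z|>k$. Hence
$$E_R(N)\le\sum_{q}\sum_{u\in\partial T}(\alpha A_u)[q]\;\mathbb P_q(\Sigma^{>k}).$$

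For $q\in Q^*$ and $c'<c$, we have $\mathbb P_q(\Sigma^{>k})=(A^{k+1}\mathbf 1)[q]=O(e^{-c'k})$. By (1), these states contribute $O(\delta^{1-\tau}e^{-c'k})$.

A path ending in $q\notin Q^*$ avoids $Q^*$. The proof of Lemma 1.1 therefore gives $\sum_u(\alpha A_u)[q]^{\tau_0}<\infty$ for $\tau_0\in(s_0,1)$. As in (1), these states contribute $O(\delta^{1-\tau_0})$. Thus
$$\rho^-(R)\ge\min\Big\{\frac{1-\tau}\tau+\frac{c'}{H'},\ \frac{1-\tau_0}{\tau}\Big\},$$
where the second term is absent if $Q^*=Q$. Let $\tau,\tau_0,c',H'$ tend to $s,s_0,c,H(R)$. ∎

For arbitrary languages, the exponent of the table cannot be improved.

**Proposition 2.2.** Some language has $g^-=g^+=0$.

*Proof.* Label all strings by independent fair bits. Fix $\tau\in(0,s)$ and a critical state $q$. Take $S$ from Lemma 1.2 and $u_0,u_1$ as in Lemma 1.1. Each of the $|S|^n$ strings of $u_0S^nu_1$ has probability $\Omega(|S|^{-n/\tau})$.

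Choose $n$ with $|S|^n=\Theta(N\ln^2N)$. At most $(2N^m)^N$ languages have an $N$-state DFA. By Hoeffding's inequality, the probability that one of them mislabels less than a quarter of these strings is at most $(2N^m)^Ne^{-|S|^n/8}$. This is summable in $N$. By Borel–Cantelli, $\rho^+\le1/\tau-1$ almost surely. Let $\tau\uparrow s$ along a sequence. ∎

### 2.2 Counting the profiles of a network

Unrolling a network along all suffixes gives a tree of exponential width. Counting its linear regions layer by layer gives an exponent quadratic in $k$. We count vertices instead, as one does for hyperplane arrangements. The key observation is that a vertex depends on only $d$ branches of the tree.

**Theorem 2.3.** Every ReLU RNN with $d$ neurons satisfies
$$\nu_R(k)\le(8e)^d(emd)^{dk}.$$
In particular, $H(R)\le d\ln(emd)$.

*Proof.* Start the network from a variable state $x\in\mathbb R^d$ and unroll it along all $z\in\Sigma^{\le k}$. We call the following functions of $x$ *gates*:

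- the $d$ coordinates of $x$;
- for each nonempty $z$, the $d$ pre-activations of the last step of $z$ (hidden gates);
- for each $z$, the value $o\cdot h-\theta$ after $z$ (output gates).

There are $G=(d+1)|\Sigma^{\le k}|\le4dm^k$ gates. We regard coordinate and output gates as feeding no other gate. A *linearization* replaces each ReLU in the tree by the identity or by zero, which makes every gate affine in $x$.

**General position.** Choose one witness state for each profile. Raise $\theta$ slightly, so that the witnesses keep their profiles and no output gate vanishes on them. Then add an independent, small, uniformly random bias to every gate. The output signs at the witnesses do not change.

Fix a linearization and $d+1$ gates. Their linear parts do not depend on the biases. Given the other biases, their constant terms are a unitriangular affine function of their own biases, so they have a density in $\mathbb R^{d+1}$. A common zero requires these constant terms to lie in a fixed proper subspace, which has probability zero. We may therefore fix the biases so that no $d+1$ gates vanish at one point and no linearized gate is identically zero.

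**From profiles to vertices.** A *cell* is a nonempty set obtained by prescribing a strict sign for every gate. The cells cover $\mathbb R^d$ outside finitely many hyperplanes. So each witness has the output signs of some cell, and $\nu_R(k)$ is at most the number of cells.

By induction on depth, a cell is the open polyhedron defined by the same signs in the corresponding linearization. Because of the coordinate gates, its closure contains no line. It therefore has a vertex, at which $d$ gates with independent linear parts vanish. All other gates are nonzero there. Hence a vertex lies in the closure of at most $2^d$ cells.

**Counting vertices.** Fix a set $I$ of $d$ gates. The hidden gates on which they depend number at most $d^2$ at each of the $k$ depths. Once their signs at depths below $j$ are fixed, those at depth $j$ are affine. They then have at most
$$\sum_{i\le d}\binom{d^2}i\le(ed)^d$$
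strict sign vectors. So the cells induce at most $(ed)^{dk}$ linearizations of the gates in $I$, and each determines at most one vertex. Altogether,
$$\nu_R(k)\le2^d\binom Gd(ed)^{dk}\le2^d(4em^k)^d(ed)^{dk}.\qquad∎$$

### 2.3 Conclusion

Every ReLU network has a positive gain, bounded below in terms of $d$ and $\mathbb P$ alone. The DFA that achieves it can be built from $\mathbb P$ and membership queries.

## 3. Networks That Resist Extraction

A hard network must store a probable prefix almost without redundancy. It must then make any stored bit retrievable by a short suffix. The network below compresses its input into a ring of $r$ stacks. On a signal, it copies one stack and discards $B$ bits of the copy per step.

We borrow the Cantor encoding of stacks from Siegelmann and Sontag [11], and the extraction of several bits per layer from Bartlett et al. [12]. A rotating array of registers is also used in [8].

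### 3.1 Construction of the network

The input is divided into *blocks* $v_1,v_2,\dots$ of length $\ell\ge2$. The other parameters are:

- two distinct blocks $v_+,v_-\in\Sigma^\ell$;
- a code $\kappa:\Sigma^\ell\to\{0,1\}^*$;
- integers $B,J\ge1$, and an integer $r\ge2$ coprime to $\ell$.

A bit string $X$ is represented by $\langle X\rangle=\sum_i2X_i3^{-i}$. The affine map $\varphi_v(x)=\langle\kappa(v)\rangle+3^{-|\kappa(v)|}x$ sends $[0,1]$ into itself and $\langle X\rangle$ to $\langle\kappa(v)X\rangle$.

All neurons start at $0$. A prime denotes the value after the next symbol $\sigma$, and $[\cdot]$ denotes an indicator.

• **The parser.** For $a\in\Sigma$ and $1\le|v|<\ell$, set
$$e_a'=\mathrm{ReLU}\Big(1-\sum_{1\le|u|<\ell}e_u-[\sigma\ne a]\Big),\qquad e_{va}'=\mathrm{ReLU}(e_v-[\sigma\ne a]).$$
These neurons give a one-hot encoding of the current, possibly complete, block. Write $e_*=\sum_{|v|=\ell}e_v$. It equals $1$ at times $\ell,2\ell,\dots$ and $0$ otherwise.

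• **The ring.** For $v\in\Sigma^\ell$ and $1\le i<r$, set
$$x_{0,v}'=\mathrm{ReLU}(\varphi_v(x_{r-1})+e_v-1),\qquad x_{0,*}'=\mathrm{ReLU}(x_{r-1}-e_*),\qquad x_i'=\mathrm{ReLU}(x_{i-1}).$$
Here $x_0$ abbreviates $x_{0,*}+\sum_vx_{0,v}$.

Thus $x_0(t+1)$ equals $\varphi_{v_n}(x_0(t+1-r))$ if $t=n\ell>0$, and $x_0(t+1-r)$ otherwise. Values at negative times are read as $0$. Since $\gcd(r,\ell)=1$, we obtain
$$x_0(n\ell+1)=\langle X_n\rangle,\qquad X_n=\kappa(v_n)\,\kappa(v_{n-r})\,\kappa(v_{n-2r})\cdots,\tag{2}$$
where the concatenation runs over positive indices.

• **The trigger.** With $\Delta=2e_{v_+}-e_*$, set
$$y'=\mathrm{ReLU}(y+\Delta-f-l),\qquad f'=\mathrm{ReLU}(y+\Delta-J+1-2f-2l),\qquad l'=\mathrm{ReLU}(f+l).$$
At first $f=l=0$. The counter $y$ gains $1$ on the block $v_+$ and loses $1$ on any other block, without going below $0$.

Suppose block $n$ is the first to bring it to $J$. We say that the network *fires at block $n$*. Then $f(n\ell+1)=1$. At all later times $f=0$, $l=1$ and $y\le J$.

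• **The reader.** Define $F$ on $[0,1]$ by $F(\langle Y\rangle+3^{-B}x)=x$ for $Y\in\{0,1\}^B$ and $x\in[0,1]$, and interpolate linearly across the gaps. This map deletes the first $B$ bits of an encoded string.

It has $2^{B+1}-1$ pieces with slopes at most $3^B$ in absolute value, and $F(0)=0$. So $F(x)=\sum_{i\ge1}\gamma_i\,\mathrm{ReLU}(x-a_i)$, with one term per piece, $a_i\ge0$ and $|\gamma_i|\le2\cdot3^B$. Set
$$\xi_0'=\mathrm{ReLU}(x_0+f-1),\qquad\xi_i'=\mathrm{ReLU}(\xi-a_i),$$
where $\xi$ abbreviates $\xi_0+\sum_{i\ge1}\gamma_i\xi_i$. The network accepts when $\xi>1/2$.

**Proposition 3.1.** This network $R_0$ is first-order and robust, and has rational parameters. It has at most $r+2^{B+1}+C$ neurons and $\|W\|_2\le C\,6^B$, where $C$ depends only on $m$ and $\ell$. If it fires at block $n$, then for all $j\ge0$ and all $z\in\Sigma^{j+2}$,
$$R_0(v_1\cdots v_nz)=\text{bit number }jB+1\text{ of }X_n,\tag{3}$$
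where missing bits are $0$.

*Proof.* We have $\xi(t+1)=\xi_0(t+1)+F(\xi(t))$. The neuron $\xi_0$ equals $\langle X_n\rangle$ at time $n\ell+2$ and $0$ at all other times. So $\xi$ is $0$ before that time, and $\xi(n\ell+2+j)=F^j(\langle X_n\rangle)$. This proves (3).

All neurons stay in $[0,J]$ and $\xi$ avoids $(1/3,2/3)$, so $R_0$ is robust. The neuron count is read off the construction.

For the norm, split $W$ by rows. The rows of the $x_i$ with $i\ge2$ form a shift, of norm at most $1$. The rows of the $\xi_i$ with $i\geq 1$ have Frobenius norm at most $4\cdot6^B$. The other rows contain $O_{m,\ell}(1)$ nonzero entries, each at most $2$ in absolute value. ∎

### 3.2 The lower bound

The gain that we want to measure is of order $1/(d\ln d)$. The hard prefixes must therefore realize the exponent $s$ with much finer precision than this. We achieve it by drawing them from very long loops of the PFA. The length of these loops enters the network only through the bias $J$, so it costs no neurons.

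**Theorem 3.2.** For every $\eta>0$ there are $\ell$ and $C$ with the following property. For all $B\ge1$ and all $r\ge2$ coprime to $\ell$, there is a robust first-order ReLU RNN $R$ with rational parameters, at most $r+2^{B+1}+C$ neurons, $\|W\|_2\le C\,6^B$, and
$$g^+(R)\le\frac{(1+\eta)\,c}{rB\ln2}.$$

*Proof.* Take $q$ and $\mathcal J$ from Lemma 1.3, and $u_0$ with $(\alpha A_{u_0})[q]>0$. Call $u$ a *loop* if its *weight* $A_u[q,q]$ is positive. Weights are supermultiplicative. Fix $s'$ with $s<s'<\min\{1,(1+\eta)s\}$.

**Step 1: the block length.** By Lemma 1.2 there are two distinct loops of equal length. Taking powers of them and using Lemma 1.1, we find $\ell\ge\max\{2,|u_0|\}$ such that two distinct blocks are loops and
$$\sum_{|v|=\ell}\|A_v\|^{s'}\le1/4.\tag{4}$$
This fixes $\ell$ and $C$. Given $r$ and $B$, choose $\tau\in(0,s)$ so close to $s$ that
$$\frac1\tau-\frac1s+\frac{c\,s'}{\tau\, rB\ln2}\le\frac{(1+\eta)c}{rB\ln2}.\tag{5}$$

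**Step 2: the long loops.** We claim that there are $M\equiv1\pmod r$, a number $p\in(0,1)$, a set $S\subseteq\Sigma^{M\ell}$, and a naming $v_+,v_-$ of the two loop blocks, such that:

- $|S|\ge p^{-\tau}$;
- every $u\in S$ has weight at least $p$;
- in every $u\in S$, at most half of the blocks equal $v_+$.

For each residue modulo $\ell r$ that occurs as the length of a loop, fix such a loop $w$. Let $v$ be a loop block. Appending $w^{\ell r-1}v$ to any loop with this residue makes its length congruent to $\ell$ modulo $\ell r$. The weight is multiplied by at least some $a\in(0,1]$, which is common to all residues.

Apply Lemma 1.2 with $K=2a^{-\tau}$ and extend the strings in this way. For a new value of $p$, we get at least $2p^{-\tau}$ loops of weight at least $p$, all of one length $M\ell$ with $M\equiv 1\pmod r$. In each of them, one of the two loop blocks fills at most half of the positions. The same block does so in at least half of these loops. Call it $v_+$ and keep those loops. This proves the claim.

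**Step 3: the code.** Call a block *live* if $A_v\ne0$, and put $\lambda_v=s'\log_2(1/\|A_v\|)$. By (4), $\lambda_v\ge2$. By (4) and Kraft's inequality, the live blocks have a prefix code $\kappa_0$ with lengths $\lfloor\lambda_v\rfloor-1$.

Let $\kappa(v_-)$ be the single bit $0$, and let $\kappa(v)=1\kappa_0(v)$ for the other live blocks. The remaining blocks get the empty string. Then $\kappa$ is prefix-free on live blocks, with $|\kappa(v)|\le\lambda_v$.

If $u\in S$, the norms of its blocks have product at least $\|A_u\|\ge p$. So its blocks are live, and their total code length is at most $s'\log_2(1/p)$.

Build $R_0$ with $J=M+2$. Choose a block $v_1=\bar uu_0$. Let $R$ be $R_0$ started in the state reached after $\bar u$, so that $R(u_0w)=R_0(v_1w)$. The network is now fixed. Implied constants below may depend on it, but not on $n$ or $N$.

**Step 4: the hard prefixes.** Let $u\in S^n$. On the input $v_1u$, the counter is the largest excess of $v_+$ over the other blocks in a final segment of the blocks read so far. A complete factor from $S$ contributes at most $0$. There are at most two partial factors, each contributing at most $M/2$, and $v_1$ contributes at most $1$. So the counter stays below $J$, and the network does not fire.

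Sort the blocks of $u$ by their index modulo $r$. The *load* of a class is the total code length of its blocks. For $u$ uniform in $S^n$, each load is a sum of $n$ independent bounded variables. Since $M\equiv1\pmod r$, any $r$ consecutive factors give a class each of the $M$ block positions exactly once. The expected load is therefore at most $\lceil n/r\rceil s'\log_2(1/p)$.

By Chebyshev's inequality, there is $U\subseteq S^n$ with $|U|\ge|S|^n/2$ on which all $r$ loads are at most
$$\Lambda=\frac{ns'}r\log_2\frac1p+O(\sqrt n).$$

**Step 5: separating two prefixes.** Let $u\ne u'$ belong to $U$. They differ in a block of some class. List the blocks of that class from last to first and concatenate their codes. By prefix-freeness, the two resulting bit strings differ at a position that lies within both and is at most $\Lambda$.

Append $w=v_-^{\,i}v_+^{\,J}$ with $i\ge J$. The counter falls to $0$, and the network then fires at the last block of $w$. By (2), some $i<J+r$ makes the reader copy the chosen class. The differing bit is then at a position at most $\Lambda+O(1)$ of the copied string.

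Increasing $i$ by $r$ selects the same class and moves that bit back by exactly one position, because $|\kappa(v_-)|=1$. After $O(1)$ such increases, its position is $jB+1$, where
$$j\geq 0,\qquad j+2\in\mathcal J,\qquad j\le\Lambda/B+O(1).$$
By (3), $R(u_0uwz)\ne R(u_0u'wz)$ for every $z\in\Sigma^{j+2}$.

The loop $w$ ranges over a fixed finite set. So both of these strings have probability $\Omega(p^n\,\mathbb P_q(z))$. A DFA that reaches the same state on $u_0u$ and $u_0u'$ errs on one of them for each $z$. By Lemma 1.3, its error on the extensions of these two prefixes is $\Omega(p^ne^{-c\Lambda/B})$.

**Step 6: counting.** Given $N$, let $n$ be least with $|S|^n\ge4N$. Then $|S|^n=\Theta(N)$ and $n\ln(1/p)\le\tau^{-1}\ln N+O(1)$.

A DFA with at most $N$ states merges at least $(|U|-N)/2\ge N/2$ disjoint pairs of prefixes in $u_0U$. These prefixes have equal length, so the errors of different pairs add up. Hence
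$$E_R(N)=\Omega\big(Np^ne^{-c\Lambda/B}\big)\ge N^{\,1-\frac1\tau-\frac{cs'}{\tau rB\ln2}-o(1)}.$$
Inequality (5) completes the proof. ∎

### 3.3 Conclusion

The ring and the reader use about $r+2^{B+1}$ neurons, and each further suffix symbol puts $rB$ more stored bits within reach. The factor $d\ln d$ comes from balancing these two quantities.

## 4. The Optimal Rate and Its Consequences

### 4.1 The growth of $\zeta$

**Theorem 4.1.** Let $\mathbb P$ be a PFA with $s>0$, and let $\eta>0$. For all sufficiently large $d$:

(a) every ReLU RNN with $d$ neurons satisfies
$$\rho^-(R)\ge\frac1s-1+\frac{c-\eta}{d\ln d};$$

(b) some robust first-order ReLU RNN with $d$ neurons and rational parameters satisfies
$$\rho^+(R)\le\frac1s-1+\frac{c+\eta}{d\ln d}.$$

*Proof.* Part (a) follows from Proposition 2.1 and Theorem 2.3, since $c/(d\ln(emd))<c_0$ for large $d$.

For (b), apply Theorem 3.2 with tolerance $\eta/(2c)$ and $B=\lfloor\log_2(d/\ln d)\rfloor$. Let $r$ be the largest integer with $r\equiv1\pmod\ell$ and $r+2^{B+1}+C\le d$. Then $rB\ln2=(1-o(1))\,d\ln d$. Unused neurons are kept at zero. ∎

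This identifies the reference models for which Assumption 4.1 of [1] holds for all networks.

**Corollary 4.2.** We have $\zeta_{\mathbb P,R}(\varepsilon)=O(1/\varepsilon)$ for every ReLU RNN $R$ if and only if $s\le1/2$.

*Proof.* If $s\le1/2$, Proposition 2.1 and Theorem 2.3 give $\rho^->1$ at every width. If $s>1/2$, Theorem 4.1(b) gives a network with $\rho^+<1$. ∎

**Interpretation of the bound.** Let $\mathbb P$ draw uniform symbols, with a geometric length of mean $\bar n$. Then $c=\ln(1+1/\bar n)$ and $1/s-1=c/\ln m$. The worst-case rate is
$$c\left(\frac1{\ln m}+\frac{1+o(1)}{d\ln d}\right).$$
The assumption holds for all networks exactly when $\bar n\le1/(m-1)$. For binary strings of mean length $20$, some fixed network needs at least $\varepsilon^{-14}$ states for all small $\varepsilon$.

The next consequence involves no reference model.

**Corollary 4.3.** The supremum of $H(R)$ over ReLU RNNs with $d$ neurons is $(1+o(1))\,d\ln d$. Hence, for every $\eta>0$ and all large $d$, some first-order network with rational parameters and $\lceil(1+\eta)d\rceil$ neurons accepts a language that no ReLU RNN with $d$ neurons accepts, even with real, symbol-dependent weights.

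*Proof.* Theorem 2.3 is the upper bound. For the lower bound, take the one-state model above, for which $c_0=\infty$. By Proposition 2.1, the networks of Theorem 4.1(b) have $H\ge c/g^+\ge(1-o(1))\,d\ln d$. The second statement follows because $H$ depends only on the language. ∎

### 4.2 The role of the spectral norm

Conjecture 3.1 of [1] is informal. We read it as a statement about worst-case rates. It then fails in general, and holds for robust networks.

**Theorem 4.4.**

(a) For every $\gamma>0$, Theorem 4.1(b) remains true if robustness is replaced by the condition $\|W\|_F\le\gamma$.

(b) Let $D=\min\{d,L\}$ be sufficiently large in terms of $\mathbb P$. Among the robust first-order ReLU RNNs with $d$ neurons and $\|W\|_2\le L$, all satisfy $g^-\ge c/(2d\ln D)$, and at least one satisfies $g^+\le3c/(d\ln D)$.

*Proof.* (a) The network of Section 3 has the form
$$h'=\mathrm{ReLU}(Wh+b-n_\sigma),\qquad n_\sigma\in\{0,1\}^d.$$
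The vector $n_\sigma$ is supported on the parser, where $(Wh+b)_i\le1$ on all reachable states. For a rational $\mu\in(0,1)$, add a neuron $\omega$ and consider
$$\omega'=\mathrm{ReLU}(\mu\omega),\qquad\tilde h'=\mathrm{ReLU}(\mu W\tilde h+\mu\omega b-n_\sigma),$$
with $\omega(0)=1$ and $\tilde h(0)=h(0)$.

Then $\omega(t)=\mu^t$, and by induction $\tilde h(t)=\mu^th(t)$. Indeed, where $n_\sigma$ is $0$ this follows from the homogeneity of ReLU, and where it is $1$ both sides vanish. The test $o\cdot\tilde h-\theta\omega>0$ therefore accepts the same language.

The new matrix is $\mu$ times a fixed one, so its norm is at most $\gamma$ for small $\mu$. The extra neuron does not affect the asymptotics.

(b) Let the margin be $\delta$. The updates are $L$-Lipschitz. So two reachable states with $\|o\|_2L^k\|h-\bar h\|_2<2\delta$ have the same $k$-profile. Covering the bounded reachable set gives $\nu_R(k)=O(L^{dk})$. With Theorem 2.3, we get
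$$H(R)\le d\min\{\ln L,\ln(emd)\}\le2d\ln D,$$
and Proposition 2.1 gives the first claim.

For the second, use Theorem 3.2 with $\eta=1/10$ and $B=\lfloor\log_6(D/C)\rfloor$. Then $\|W\|_2\le L$ and $2^B=o(d)$, so we can take $r=(1-o(1))d$. The gain is at most $(1.1\log_26+o(1))\,c/(d\ln D)$, and $1.1\log_26<3$. ∎

### 4.3 Conclusion

Without a margin, a small norm does not change the leading term of the worst-case gain. For robust networks, the norm enters through its logarithm, and it stops affecting the order of the gain once it exceeds the width.

## Conclusion and Perspectives

A ReLU network can always be approximated at a better polynomial rate than the worst language. The worst-case exponent is the sum of the table exponent $1/s-1$ and a gain of $(c+o(1))/(d\ln d)$. This holds for every PFA reference model with $s>0$, and for first-order and second-order cells alike. The results are asymptotic and assume exact arithmetic; they do not describe typical trained networks.

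Three questions remain open.

- **Smooth cells.** The covering argument of Theorem 4.4(b) applies to any robust Lipschitz cell, but Theorem 2.3 uses piecewise linearity. Is the Nerode growth of a tanh network or an LSTM bounded in terms of its width alone?
- **The exact dependence on the norm.** Theorem 4.4(b) leaves a constant factor between its two bounds.
- **Neural reference models.** Our proofs use the loops of a finite automaton. What replaces $s$ and $c$ when $\mathbb P$ is itself a recurrent language model?
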